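# Convergence Theorems for Rank-Based Covariance Adaptation: The Learned Norm and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-geometric optimization (IGO) adapts a Gaussian search distribution by following a natural gradient computed from rankings. It underlies natural evolution strategies and the rank-μ update of CMA-ES. Whether its full-covariance flow converges on convex quadratics, and whether it learns the inverse Hessian, has been open. We prove both, from every initialization, for all bounded convex rank weights. These include the standard logarithmic weights and pairwise comparisons. For arbitrary bounded weights, including truncation, the same conclusions hold when the initial distribution is wide enough. The error bound contains no condition number, and the exact asymptotic rate is of order $d^{-1/2}$. The results extend to fixed learning rates and, locally, to nondegenerate minima of general functions. With a finite population, the rank-μ update reaches relative error $\varepsilon$ on every strictly convex quadratic from $O(d^2\log^2(1/\varepsilon))$ ranked samples. The proofs use an idea from simultaneous metric and preference learning: measure the ideal point in the norm that is being learned. For convex weights, this norm never increases along the flow.

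## 1 Introduction

Many learning systems improve a solution using only rankings of candidates. Examples include policy search, hyperparameter tuning and design from human preferences. A widely used approach is to sample from a Gaussian, rank the samples, and move the mean and covariance toward the better ones [Han16, WSG+14]. Ollivier, Arnold, Auger and Hansen showed that several such methods discretize one differential equation, the *IGO flow* [OAAH17].

On a convex quadratic, the covariance is expected to become proportional to the inverse Hessian, so that conditioning stops mattering [Han16, Aki12, YZ19]. For the IGO dynamics, earlier analyses fix the shape of the covariance [AAH12, Gla12], change the weights [Aki12], or approximate the law of the objective values [Bey14]. Kimura and Akimoto recently treated full covariance, quantile weights and a fixed learning rate together [KA26]. Their convergence theorem for the mean assumes that a condition number of the evolving covariance is bounded at sufficiently frequent iterations. The obstacle is premature convergence: the covariance might collapse in some direction before the mean arrives.

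We view the question as simultaneous metric and preference learning. Rankings by $\|x-u\|_H^2$ are the preferences of a user with ideal point $u$ and metric $H$, and the inverse covariance $A$ is the learner's metric. Morteza obtained a representer theorem for this task by decomposing and regularizing the ideal point in the learned inner product [Mor25]. We use that regularizer, centered at the current mean, as a Lyapunov function. Our contributions are as follows.

- We represent the IGO update in an $A$-orthonormal basis and show that its interaction coefficients are nonnegative for convex weights (Proposition 1 and Theorem 2).
- We prove convergence of the flow, learning of the inverse Hessian and the exact rate, with no assumption on the trajectory (Theorem 5).
- We obtain the same conclusions for fixed learning rates, including the cross-entropy method from a wide start, and a local version beyond quadratics (Theorem 6 and Corollary 7).
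- We give a finite-sample bound for the rank-μ update that is quadratic in the dimension and free of the condition number (Theorem 9).

Section 2 states the problem and Section 3 develops the geometry. Section 4 gives the convergence theorems, and Section 5 treats finite populations. Sections 6 and 7 discuss earlier work and what remains open. Proofs and background are in the appendices.

## 2 The IGO Problem for Gaussian Distributions

Let $f(x)=\|x-u\|_H^2=(x-u)^\top H(x-u)$ on $\mathbb R^d$, where $u$ and $H\succ0$ are unknown. Only rankings are used, so all results also cover strictly increasing transformations of $f$.

**Definition 1 (Rank weights).** A *weight function* is a non-increasing $\omega:[0,1]\to[0,\infty)$ with $\int_0^1\omega=1$ such that, for some $\delta\in(0,1/4]$,
$$\omega\le1/\delta,\qquad \omega(\delta)-\omega(1-\delta)\ge\delta .$$

Every bounded non-increasing density that is not constant almost everywhere qualifies. **Throughout, $c$ and $C$ are positive constants that depend only on $\delta$.** They may change from line to line.

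For $X\sim\mathcal N(m,\Sigma)$, let $F$ be the distribution function of $Y=f(X)$, and put $W=\omega(F(Y))$.

**The flow.** The IGO flow is
$$\dot m=\mathbb E[W(X-m)],\qquad \dot\Sigma=\mathbb E\big[W\big((X-m)(X-m)^\top-\Sigma\big)\big].\tag{IF}$$
Adding a constant to $\omega$ leaves (IF) unchanged, and scaling $\omega$ rescales time. The normalization in Definition 1 therefore loses nothing.

**Fixed learning rates.** For $\eta\in(0,1]$ and $\vartheta\in\{0,1\}$, with $\dot m,\dot\Sigma$ as in (IF), consider
$$m_+=m+\eta\dot m,\qquad \Sigma_+=\Sigma+\eta\dot\Sigma-\vartheta\eta^2\dot m\dot m^\top.\tag{ID}$$
The case $\vartheta=0$ is the infinite-population rank-μ update. The case $\vartheta=1$ is IGO in expectation parameters. At $\vartheta=\eta=1$ it is the cross-entropy method without smoothing.

**Remark 1.** Suppose $\lambda$ ranked samples receive weights $w_1\ge\dots\ge w_\lambda\ge0$ with sum one. The expected update is the right side of (IF) with
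$$\omega(q)=\lambda\sum_{k=1}^\lambda w_k\binom{\lambda-1}{k-1}q^{k-1}(1-q)^{\lambda-k}.\tag{1}$$
This Bernstein polynomial is convex whenever the sequence $(w_k)$ is convex. That covers the standard logarithmic weights $w_k\propto(\log\frac{\lambda+1}2-\log k)_+$, best-of-$\lambda$ selection, and the linear weights $w_k\propto\lambda-k$. Linear weights give $\omega(q)=2(1-q)$ for every $\lambda$, and $\lambda=2$ is a single pairwise comparison. Truncation, $\omega=q^{-1}\mathbf 1_{[0,q]}$, is not convex.

## 3 Geometry of the Learned Inner Product

In this section we equip $\mathbb R^d$ with the inner product of $A=\Sigma^{-1}$ and compute the update in that geometry.

**Definition 2.** The *learned norm*, the *expected loss* and the *mismatch* of a state $(m,\Sigma)$ are
$$\rho=\|u-m\|_A,\qquad J=\mathbb EY=f(m)+\operatorname{tr}(H\Sigma),\qquad \kappa=h_{\max}/h_{\min},$$
where $h_1,\dots,h_d$ are the eigenvalues of $\Sigma H$.

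Thus $\kappa=1$ exactly when $\Sigma\propto H^{-1}$. Choose $B$ with $BB^\top=\Sigma$ and $B^\top HB=\Lambda:=\operatorname{diag}(h_i)$. Its columns form an $A$-orthonormal basis. Write $X=m+Bz$ with $z\sim\mathcal N(0,I)$, and $u=m+Bv$. Then
$$\rho=\|v\|,\qquad Y=\sum_ih_i(z_i-v_i)^2,\qquad \dot m=Ba,\qquad\dot\Sigma=BMB^\top,$$
where $a=\mathbb E[Wz]$ and $M=\mathbb E[W(zz^\top-I)]$. The variance of $Y$ is $\sigma^2=\sum_ih_i^2(2+4v_i^2)$. With Cauchy–Schwarz, this gives
$$h_{\max}\le\sigma\le2(\sqrt d+\rho)h_{\max},\qquad J\le(\sqrt d+\rho)\,\sigma.\tag{2}$$

Let $\zeta,\zeta'$ be $\chi^2_2$ variables, independent of each other and of $z$. For a bounded measurable $\phi$, define
$$\gamma(h)=\mathbb E[\phi(Y)-\phi(Y+h\zeta)],\qquad\gamma_i=\gamma(h_i),$$
$$\Gamma_{ij}=\mathbb E\big[\phi(Y)-\phi(Y+h_i\zeta)-\phi(Y+h_j\zeta')+\phi(Y+h_i\zeta+h_j\zeta')\big].$$

**Proposition 1 (Representation of the update).** *For every bounded measurable $\phi$,*
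$$\mathbb E[\phi(Y)z_i]=\gamma_iv_i,\qquad \mathbb E[\phi(Y)(z_iz_j-\mathbf 1_{i=j})]=\Gamma_{ij}v_iv_j-\gamma_i\mathbf 1_{i=j}.$$

From now on $\phi=\omega\circ F$, so these are the entries of $a$ and $M$, and $\gamma_i\ge0$. Along (IF),
$$\frac{d}{dt}\rho^2=-2\langle v,a\rangle-v^\top Mv=-\sum_i\gamma_iv_i^2-\sum_{i,j}\Gamma_{ij}v_i^2v_j^2.\tag{3}$$
The next theorem gives the sign of the last sum.

**Theorem 2 (Monotonicity of the learned norm).** *If $\omega$ is convex, then $\Gamma_{ij}\ge0$ for all $i,j$ and all states. Hence $\|u-m_t\|_{\Sigma_t^{-1}}$ is non-increasing along (IF).*

**Remark 2.** The function $\phi$ is generally not convex, so its second differences have no fixed sign. Positivity comes from the fact that $\phi$ is built from the law of $Y$ itself. This turns $\Gamma_{ij}$ into a mixture of quadratic forms with a positive definite kernel.

The following estimates hold for all weight functions.

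**Lemma 3.** *At every state:*

1. *$J-\mathbb E[WY]\ge c\sigma$.*
2. *If $0\le h'\le h\le\sigma$, then $\gamma(h)-\gamma(h')\ge c(h-h')/\sigma$ and $\gamma(h)\le1-c$.*
3. *$|\Gamma_{ij}|\le C\min(\gamma_i,\gamma_j)$.*
4. *$\|a\|\le\min(C,\rho)$ and $\|M\|\le C$. The numbers $b_i=\sum_j\Gamma_{ij}v_j^2$ satisfy $|b_i|\le C\min(\rho,\gamma_i\rho^2)$.*

These three results are proved in Appendices A.1–A.3.

## 4 Convergence Theorems for IGO

By (2) and Lemma 3(1), the loss decreases at relative rate at least $c/(\sqrt d+\rho)$. Convergence therefore follows once the learned norm is controlled. Let $c_0>0$ be a sufficiently small constant depending only on $\delta$.

**Definition 3.** A triple $(\omega,R,\eta)$ is *stable* if one of the following holds:

- **(A)** $\omega$ is convex and $\eta(1+R)\le c_0$;
- **(B)** $\omega$ is any weight function, $R\le c_0$ and $\eta\le1$.

**Proposition 4.** *Let $(\omega,R,\eta)$ be stable and let $\rho\le R$. Put $S=\sqrt d+R$ and $\beta=\sum_i\gamma_iv_i^2$. One step of (ID) satisfies*
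$$\rho_+^2\le\rho^2-\tfrac12\eta\beta,\qquad J_+\le J-c\eta\sigma,\qquad \log\kappa_+\le\log\kappa-\frac{c\eta}S\Big(1-\frac1\kappa\Big)+C\eta\beta .$$

Any growth of the mismatch is thus paid for by a decrease of the learned norm. To state the exact rate, let $Q_d$ be the quantile function of $\chi^2_d$, let $\Phi$ be the standard normal distribution function, and define
$$\gamma_*=1-\frac1d\int_0^1\omega(q)Q_d(q)\,dq\in(0,1).$$

**Theorem 5 (Convergence of the IGO flow).** *Suppose that $\omega$ is convex and the initial state is arbitrary, or that $\omega$ is any weight function and $\rho_0\le c_0$. Put $S=\sqrt d+\rho_0$. Then (IF) has a unique solution for all $t\ge0$, along which $\rho_t$ is non-increasing and*
$$f(m_t)\le J_t\le J_0\,e^{-ct/S},\qquad \kappa_t-1+\rho_t^2\le\kappa_0\,e^{C\rho_0^2-ct/S}.\tag{4}$$
*Moreover, $e^{\gamma_*t}\,\Sigma_t\to\alpha H^{-1}$ for some $\alpha>0$. For fixed $\omega$,*
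$$\lim_{d\to\infty}\sqrt{d/2}\;\gamma_*=-\int_0^1\omega(q)\Phi^{-1}(q)\,dq>0 .$$

**Theorem 6 (Fixed learning rates).** *Let $(\omega,\rho_0,\eta)$ be stable and $\vartheta\in\{0,1\}$. Along (ID), $\rho_t$ is non-increasing and (4) holds with $\eta t$ in place of $t$ in the exponents. Moreover, $(1-\eta\gamma_*)^{-t}\,\Sigma_t\to\alpha H^{-1}$ for some $\alpha>0$.*

**Remark 3.** The bound on $J_t$ holds from time zero and does not involve $\kappa_0$. The factor $\sqrt d$ is sharp, because $\gamma_*$ is the exact asymptotic rate. The condition $\rho_0\le c_0$ needs no knowledge of $H$: it holds for $\Sigma_0=r^2I$ whenever $r\ge\|u-m_0\|/c_0$.

**Corollary 7 (Nondegenerate local minima).** *Let $g$ be measurable with null level sets, and suppose $g(x)=g(u)+f(x)+o(\|x-u\|^2)$ as $x\to u$. Let $(\omega,R,\eta)$ be stable with $R>0$, and fix $(m,\Sigma)$ with $\rho\le R$. Run (ID) with rankings by $g$, starting from $(u+s(m-u),s^2\Sigma)$. For all sufficiently small $s>0$,*
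$$\rho_t\to0,\qquad\kappa_t\to1,\qquad J_{t+1}/J_t\to1-\eta\gamma_*,$$
*where $J$ and $\kappa$ still refer to the quadratic $f$.*

The proofs are in Appendices A.4–A.7.

**An illustrative example.** Some hypothesis on the weights or the start is necessary. This is the known failure of weights that shrink the variance on linear functions [OAAH17, Gla12].

Take $d=1$ and truncation at $q=3/4$, and let $z_q=\Phi^{-1}(q)$. As $\rho\to\infty$, we have $M\to-z_q\Phi'(z_q)/q<0$, while $a$ stays bounded. For large $\rho$, therefore, $\frac d{dt}\log\rho^2=-M-2a/v>0$. From a large $\rho_0$, the variance decays exponentially and the mean travels only $O(\sqrt{\Sigma_0})$. It never covers the distance $\rho_0\sqrt{\Sigma_0}$ to the ideal point.

Both $J$ and $|u-m|$ decrease throughout this run, so neither signals the failure. The learned norm diverges.

## 5 Algorithms with a Finite Population

We now treat the sampled rank-μ update, with one learning rate for the mean and the covariance.

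> **Algorithm 1: Rank-μ IGO**
>
> **Input:** $m_0$, $\Sigma_0$, weights $w_1\ge\dots\ge w_\lambda\ge0$ with sum one, learning rate $\eta$, horizon $T$.
>
> For $t=0,\dots,T-1$:
> 1. Draw $\lambda$ independent points from $\mathcal N(m_t,\Sigma_t)$. Rank them as $x_{(1)},\dots,x_{(\lambda)}$, best first.
> 2. Set $m_{t+1}=m_t+\eta\sum_kw_k(x_{(k)}-m_t)$.
> 3. Set $\Sigma_{t+1}=(1-\eta)\Sigma_t+\eta\sum_kw_k(x_{(k)}-m_t)(x_{(k)}-m_t)^\top$.
>
> **Output:** $m_T$.

In this section the $w_k$ are not all equal, $\omega$ is given by (1), and $2\le\lambda\le d^2$. For a random vector, write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$.

**Lemma 8.** *Let $\Psi:\mathbb R^d\to\mathbb R^d$ satisfy $\mathbb E\langle\Psi(z),y\rangle^2\le1$ for all unit vectors $y$. Then $\operatorname{Var}\sum_kw_k\Psi(z_{(k)})\le Cd/\lambda$.*

**Theorem 9 (Sample complexity).** *Let $(\omega,R,\eta)$ be stable, with $R\ge c_0$ and $\rho_0\le R/10$. For $\varepsilon\in(0,1)$, put $L=\log(20/\varepsilon)$ and $S=\sqrt d+R$. If*
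$$\eta\le\min\Big(\frac12,\frac{c\lambda}{dSL}\Big),\qquad T=\lceil CSL/\eta\rceil,$$
*then $f(m_T)\le J_T\le\varepsilon J_0$ with probability at least $0.9$.*

The proofs are in Appendices A.8 and A.9.

**Remark 4.** Take linear weights, for which all constants are absolute, and the largest permitted $\eta$.

- If $\lambda=2$ and $\rho_0=O(\sqrt d)$, the algorithm uses $O(d^2L^2)$ pairwise comparisons.
- If $\lambda=\min(\lceil d^{3/2}L\rceil,d^2)$ and $\rho_0=O(1)$, it uses $O(d^2L^2)$ samples in $O(\sqrt d\,L+L^2)$ generations.

Up to the factor $L^2$, the sample count is of the order of the number of coefficients of $f$. It is uniform over all $H\succ0$.

## 6 Related Works

**IGO dynamics.** Convergence of the flow for isotropic Gaussians is due to Akimoto, Auger and Hansen [AAH12] and Glasmachers [Gla12]. Akimoto proved Hessian learning for a model whose weights come from Lebesgue volumes of sublevel sets [Aki12]. Beyer derived exponential convergence and Hessian learning for rank weights using a normal approximation to the objective values [Bey14]. Theorem 5 establishes this behavior for the exact flow. The closest result is the conditional theorem of [KA26]. In the regimes of Definition 3, Theorem 6 proves that the mismatch stays bounded and tends to one.

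**Evolution strategies.** The hitting-time bounds of [AAGM22] allow covariance adaptation but impose a bound on its condition number. Gissler proved linear convergence and a form of Hessian learning for CMA-ES with step-size adaptation on ellipsoidal functions [Gis24]. That analysis uses Markov chain stability, and we are not aware of an explicit dimension dependence from it. Passing from quadratics to local minima, as in Corollary 7, parallels the coupling in [Gis26]. The variable-metric methods of [SMG16, YZ19, GK22] have convergence guarantees, but estimate curvature from numerical function values.

**Learned norms.** Our choice of geometry and of Lyapunov function follows [Mor25]. Keeping the optimum bounded in an evolving norm is also the invariant of the ellipsoid method. Lattimore and György use such a potential for a Gaussian bandit method with function values and slowed covariance updates [LG23]. Formulas like those of Proposition 1 are classical for elliptically truncated Gaussians [Tal63]. To our knowledge, the monotonicity in Theorem 2 is new.

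## 7 Conclusion

For convex rank weights, the IGO flow never increases the distance to the ideal point in its own metric. This gives global convergence on convex quadratics, learning of the inverse Hessian, and the sharp rate. For other weights, the same holds from a wide initialization.

We do not prove convergence from narrow initializations for truncation at $q\le1/2$. The learning rate in Theorem 9 depends on the target accuracy, which causes the second logarithm. The evolution paths and separate step-size control of the full CMA-ES are outside our analysis.

## Appendix A: Proofs of Main Results

Let $\tau_q$ be the $q$-quantile of $Y$, with $\tau_1=\infty$. Since $\omega$ is non-increasing, there is a positive measure $\mu$ on $(0,1)$ such that, for almost every $y\ge0$,
$$\phi(y)=\omega(1-)+\int\mathbf 1_{y\le\tau_q}\,d\mu(q).$$
Its total mass is at most $1/\delta$, and $\mu([\delta,1-\delta])\ge\delta$. With $\Delta_q(x)=q-F(\tau_q-x)$, we have
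$$\gamma(h)=\int\mathbb E\,\Delta_q(h\zeta)\,d\mu(q).\tag{5}$$

### A.1 Proof of Proposition 1

Both sides of each identity integrate $\phi$ against a finite signed measure on $[0,\infty)$. By uniqueness of Laplace transforms, it suffices to take $\phi(y)=e^{-sy}$ with $s\ge0$. Put
$$\psi=\mathbb Ee^{-sY},\qquad r_i=1-\mathbb Ee^{-sh_i\zeta}=\frac{2sh_i}{1+2sh_i}.$$
Then $\gamma_i=\psi r_i$ and $\Gamma_{ij}=\psi r_ir_j$. Under the tilted law $e^{-sY}\psi^{-1}d\mathbb P$, the $z_i$ are independent Gaussians with means $r_iv_i$ and variances $1-r_i$. Both identities follow. ∎

### A.2 Proof of Theorem 2

On $(0,1)$, a bounded convex non-increasing function has the form
$$\omega(s)=\omega(1-)+\int_{(0,1]}(q-s)_+\,d\nu(q),$$
with $\nu\ge0$ and $\int q\,d\nu<\infty$. At a fixed state, $\Gamma_{ij}$ is linear in $\omega$ and vanishes on constants. It therefore suffices to treat $\omega(s)=(q-s)_+$.

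Let $p=F'\,\mathbf 1_{[0,\tau_q)}$, so that $\phi(y)=\int_y^\infty p$. This function vanishes for $y\ge\tau_q$, and all shifts in the definition of $\Gamma_{ij}$ are nonnegative. Only the event $Y<\tau_q$ contributes, so
$$\Gamma_{ij}=\iint_{y<y'}p(y)p(y')K(y'-y)\,dy\,dy'=\frac12\iint p(y)p(y')K(|y'-y|)\,dy\,dy',$$
where
$$K(x)=1-\mathbb P(h_i\zeta<x)-\mathbb P(h_j\zeta'<x)+\mathbb P(h_i\zeta+h_j\zeta'<x).$$
The function $K$ is continuous on $[0,\infty)$ and decays exponentially. Its Laplace transform is
$$\int_0^\infty e^{-sx}K(x)\,dx=\frac{4h_ih_js}{(1+2h_is)(1+2h_js)}.$$
Taking twice the real part on the imaginary axis gives the Fourier transform of $K(|\cdot|)$:
$$\widehat K(t)=\frac{16h_ih_j(h_i+h_j)\,t^2}{(1+4h_i^2t^2)(1+4h_j^2t^2)}.$$
This is nonnegative and integrable. Fourier inversion yields
$$\Gamma_{ij}=\frac1{4\pi}\int\widehat K(t)\,|\widehat p(t)|^2\,dt\ge0 .$$
Monotonicity now follows from (3). ∎

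### A.3 Proof of Lemma 3

Put $\ell_q=\tau_q-\tau_{q/2}$. The interval $[\tau_{q/2},\tau_q]$ has probability $q/2$, and $\|Y-\tau_q\|_{L^2}\ge\sigma$. Fact B.2 gives
$$\ell_q\ge cq^2\sigma.\tag{6}$$

**Item 1.** We have
$$J-\mathbb E[WY]=\int q(1-q)\big(\mathbb E[Y\mid Y>\tau_q]-\mathbb E[Y\mid Y\le\tau_q]\big)\,d\mu(q).$$
The difference of conditional means is at least $\ell_q/2$. Restrict the integral to $[\delta,1-\delta]$ and use (6).

**Item 2.** By Chebyshev's inequality, $\tau_{1-\delta/2}-\tau_{1-\delta}\le C\sigma$. Since $\log F$ is concave (Fact B.1), it follows that $F'/F\ge c/\sigma$ almost everywhere on $(0,\tau_{1-\delta})$.

Fix $q\in[\delta,1-\delta]$. On $[\tau_{q/2},\tau_q]$ we then have $F\ge\delta/2$ and $F'\ge c/\sigma$. By (6), this interval has length at least $c_1\sigma$, where $c_1>0$ depends only on $\delta$. On the event $c_1/2\le\zeta\le c_1$,
$$\Delta_q(h\zeta)-\Delta_q(h'\zeta)\ge c(h-h')/\sigma,\qquad F(\tau_q-h\zeta)\ge\delta/2 .$$
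The first claim follows from (5) and the monotonicity of $\Delta_q$. The second follows from
$$1-\gamma(h)=\mathbb E\phi(Y+h\zeta)\ge\int\mathbb EF(\tau_q-h\zeta)\,d\mu(q).$$

**Item 3.** Assume $h_i\le h_j$, so that $\gamma_i\le\gamma_j$. Write $\Gamma_{ij}=\gamma_i-\gamma_{ij}$, where
$$\gamma_{ij}=\mathbb E[\phi(Y+h_j\zeta')-\phi(Y+h_i\zeta+h_j\zeta')]\ge0 .$$
We must show that $\gamma_{ij}\le C\gamma_i$.

For exponential $\phi$ we have $\gamma_{ij}=\psi r_i(1-r_j)$, so $\gamma_{ij}/h_i=\gamma_{ji}/h_j$. As in A.1, this identity extends to all bounded $\phi$. Since our $\phi$ is non-increasing,
$$\gamma_{ij}=\frac{h_i}{h_j}\gamma_{ji}\le\frac{h_i}{h_j}\int\mathbb E\,\Delta_q\big(h_j(\zeta+\zeta')\big)\,d\mu(q).$$
Log-concavity gives $F(\tau_q-x)\ge q\,2^{-x/\ell_q}$ for $0\le x\le\ell_q$. Hence $\Delta_q(x)\le q\min(1,x/\ell_q)$ for all $x\ge0$, and
$$\gamma_{ij}\le4\int q\min(1,h_i/\ell_q)\,d\mu(q).\tag{7}$$
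By (6) and item 2, the range $q>1/2$ contributes at most $Ch_i/\sigma\le C\gamma_i$.

For $q\le1/2$, put $\ell'_q=\tau_{3q/2}-\tau_q$. Condition $z$ on the convex set $\{Y\le\tau_{2q}\}$, which gives a log-concave law. Let $n$ be the $L^2$ norm of $Y-\tau_q$ under that law. Each of the events $|Y-\tau_q|\le\ell_q$ and $|Y-\tau_q|\ge\ell'_q$ has conditional probability at least $1/4$. Fact B.2 gives $\ell_q\ge cn$, and Markov's inequality gives $\ell_q'\le2n$. Thus $\ell_q'\le C\ell_q$.

Log-concavity also gives $F(\tau_q-x)\le q(2/3)^{x/\ell_q'}$ for $x\ge0$. Therefore
$$\mathbb E\Delta_q(h_i\zeta)\ge cq\min(1,h_i/\ell_q).$$
By (5), the range $q\le1/2$ in (7) also contributes at most $C\gamma_i$.

**Item 4.** The bounds $\|a\|,\|M\|\le C$ follow by testing against unit vectors and using $W\le1/\delta$. The bound $\|a\|\le\rho$ follows from $a_i=\gamma_iv_i$. Item 3 gives $|b_i|\le C\gamma_i\rho^2$.

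Finally, apply Proposition 1 to the bounded function $\phi_i(y)=\mathbb E[\phi(y)-\phi(y+h_i\zeta)]$. It gives $\mathbb E[\phi_i(Y)z_j]=\Gamma_{ij}v_j$. Hence $b_i=\mathbb E[\phi_i(Y)\langle v,z\rangle]$, and $|b_i|\le\rho/\delta$. ∎

### A.4 Proof of Proposition 4

The constants below do not depend on $c_0$, which is chosen last. Put $D=\operatorname{diag}(\gamma_i)$ and
$$N_{ij}=v_iv_j(\Gamma_{ij}-\vartheta\eta\gamma_i\gamma_j),\qquad G=I-\eta D+\eta N .$$
By Proposition 1, $\Sigma_+=BGB^\top$ and $u-m_+=B(v-\eta a)$, with $a=Dv$.

Lemma 3 gives $|N_{ij}|\le C|v_iv_j|\sqrt{\gamma_i\gamma_j}$, so $\|N\|\le C\beta$. It also gives $I-\eta D\succeq cI$ and $\beta=\langle v,a\rangle\le C\rho$. In both stable regimes $\eta\rho\le c_0$, so $\eta\beta\le Cc_0$. For small $c_0$,
$$(1-C\eta\beta)(I-\eta D)\preceq G\preceq(1+C\eta\beta)(I-\eta D),\qquad\|G^{-1}\|\le C.\tag{8}$$

**The learned norm.** Since $v-\eta a=Gv-\eta Nv$,
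$$\rho_+^2=\|v-\eta a\|_{G^{-1}}^2=\rho^2-\eta\beta-\eta\,v^\top Nv+\eta^2\|Nv\|^2_{G^{-1}}.$$
Substitute $(Nv)_i=v_i(b_i-\vartheta\eta\gamma_i\beta)$ and use (8). This gives
$$\rho_+^2\le\rho^2-\eta\beta(1-C\eta\beta)-\eta\sum_iv_i^2b_i(1-C\eta b_i).\tag{9}$$
In regime (A), Theorem 2 and Lemma 3(4) give $0\le\eta b_i\le Cc_0$, so the last sum is nonnegative. In regime (B), $|b_i|\le Cc_0^2\gamma_i$, so the sum has absolute value at most $Cc_0^2\beta$. In both cases the first claim holds for small $c_0$.

**The loss.** Expanding $J_+=\operatorname{tr}(\Lambda G)+\|v-\eta a\|_\Lambda^2$ gives
$$J_+=J-\eta\big(J-\mathbb E[WY]\big)+(1-\vartheta)\eta^2a^\top\Lambda a.\tag{10}$$
Here $a^\top\Lambda a\le\sigma\|a\|^2$, and $\eta\|a\|^2\le C\eta\rho\le Cc_0$. Lemma 3(1) proves the second claim.

**The mismatch.** The matrices $\Sigma_+H$ and $\Lambda^{1/2}G\Lambda^{1/2}$ have the same eigenvalues. The function
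$$h(1-\eta\gamma(h))=(1-\eta)h+\frac\eta2\int_0^\infty e^{-x/(2h)}\,\mathbb E\phi(Y+x)\,dx$$
is non-decreasing in $h$. The extreme entries of $\Lambda(I-\eta D)$ therefore come from $h_{\max}$ and $h_{\min}$. By (8),
$$\kappa_+\le\kappa\,\frac{1-\eta\gamma(h_{\max})}{1-\eta\gamma(h_{\min})}\,e^{C\eta\beta}.$$
The fraction is at most $1-\eta(\gamma(h_{\max})-\gamma(h_{\min}))$. By Lemma 3(2) and (2), the difference in parentheses is at least $c(1-1/\kappa)/S$. ∎

### A.5 Proof of Theorem 6

Take $R=\rho_0$. By induction, $\rho_t$ is non-increasing and Proposition 4 applies at every step. Since $\sigma\ge J/S$, we get $J_+\le(1-c\eta/S)J$, which is the first bound in (4).

Let $V=\log\kappa+C_1\rho^2$, where $C_1\ge1$ is a sufficiently large constant. Proposition 4 gives
$$V_+\le V-c\eta(1-1/\kappa)/S-\eta\beta .$$
By Lemma 3(2) and (2), $\beta\ge c\rho^2/(\kappa S)$. Also $1-e^{-V}\le1-1/\kappa+C_1\rho^2/\kappa$. Hence $V_+\le V-\theta(1-e^{-V})$, with $\theta=c\eta/S\le1$. Using $e^{-x}\le1-x/2$ on $[0,1]$, we obtain
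$$e^{V_+}-1\le(1-\theta/2)(e^V-1).\tag{11}$$
Since $e^V-1\ge\kappa-1+\rho^2$, the second bound in (4) follows.

For the limit, note that $\mathbb E[WY]=\int\omega(q)\tau_q\,dq$. The quantile coupling minimizes $L^1$ distance, so
$$\Big|\frac{\mathbb E[WY]}J-(1-\gamma_*)\Big|\le\frac1\delta\,\mathbb E\Big|\frac YJ-\frac{\|z\|^2}d\Big|=O_{d,\delta}(\kappa-1+\rho)\tag{12}$$
as $\kappa\to1$ and $\rho\to0$. Also $a^\top\Lambda a/J\le\rho^2$.

By (4), (10) and (12), the differences $J_{t+1}/J_t-(1-\eta\gamma_*)$ are absolutely summable. Thus $(1-\eta\gamma_*)^{-t}J_t$ has a positive finite limit. Finally, $\kappa_t\to1$ and $\rho_t\to0$ imply $\Sigma_t/J_t\to H^{-1}/d$. ∎

### A.6 Proof of Theorem 5

We first show that the vector field is locally Lipschitz. Let $Q$ be a polynomial of degree at most two, scaled so that $|Q|\le1+f$. Let $P,P'$ be nondegenerate Gaussians, and let $E,E'$ be sublevel sets of $f$ with $P(E)=P'(E')=q$. By symmetry, assume $E\subset E'$. Then
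$$P(E'\setminus E)=P'(E'^{\,c})-P(E'^{\,c}),$$
and $f$ is larger everywhere outside $E'$ than inside it. Therefore
$$\Big|\int_EQ\,dP-\int_{E'}Q\,dP'\Big|\le2\int(1+f)\,d|P-P'| .$$
On compact sets of Gaussian parameters, the right side is at most a constant times the distance between the parameters. Integrating against $\mu$ proves the claim.

Lemma 3(4) gives $-C\Sigma\preceq\dot\Sigma\preceq C\Sigma$ and $\|\dot m\|\le C\|\Sigma\|^{1/2}$. The unique solution therefore exists for all $t\ge0$, and its Euler approximations converge on bounded time intervals. These approximations are (ID) with $\vartheta=0$, and $(\omega,\rho_0,\eta)$ is stable for small $\eta$. Letting $\eta\to0$ in Theorem 6 proves monotonicity and (4).

Along the flow, $\frac d{dt}\log J=\mathbb E[WY]/J-1$. By (4) and (12), this differs from $-\gamma_*$ by an integrable function. The limit of $e^{\gamma_*t}\Sigma_t$ follows as in A.5.

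Finally, $\gamma_*=-d^{-1}\int\omega\,(Q_d-d)$. By the central limit theorem and bounded second moments, $(Q_d-d)/\sqrt{2d}\to\Phi^{-1}$ in $L^1(0,1)$. This gives the stated limit. It is positive because $\omega$ is non-increasing and non-constant. ∎

### A.7 Proof of Corollary 7

Take $u=0$ and $g(0)=0$. Call $(m/\sqrt J,\Sigma/J)$ the *shape* of a state. The function $V$ from A.5 depends only on the shape, and the sets of shapes $U_r=\{V\le r\}$ are compact.

Consider states whose shapes converge and whose losses $J_n$ tend to zero. Couple their samples as $X_n=m_n+\Sigma_n^{1/2}z$. Then $g(X_n)/J_n$ converges pointwise to the variable $Y$ of the limiting shape. The distribution functions converge uniformly, because the limit is continuous. Since $\omega$ has only countably many discontinuities, the weights converge almost surely. By dominated convergence, the normalized updates converge.

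Consequently, for any fixed number of steps, the shape and loss ratio under $g$ converge to those under $f$ as $J\to0$. The convergence is uniform on compact sets of shapes.

Choose $r>0$ so that $\rho\le R$ on $U_r$. By (11), one step under $f$ maps $U_r$ into some $U_{r'}$ with $r'<r$. It also contracts $J$ by a fixed factor. For all sufficiently small $J$, one step under $g$ therefore preserves $U_r$ and contracts $J$ by a fixed factor.

The given initial shape reaches $U_{r/2}$ in finitely many steps under $f$. For small $s$, it reaches $U_r$ under $g$ with $J$ small, and then $J_t\to0$.

For every $r''>0$, a fixed number of steps under $f$ maps $U_r$ into $U_{r''/2}$. Hence the trajectory under $g$ eventually stays in $U_{r''}$. Thus $V_t\to0$, and the limit of the loss ratio follows from (10) and (12). ∎

### A.8 Proof of Lemma 8

Put $Z_k=\sum_{j\le k}\Psi(z_{(j)})$ and $w_{\lambda+1}=0$. The weighted sum equals $\sum_k(w_k-w_{k+1})Z_k$. Its coefficients are nonnegative and sum to $w_1=\omega(0)/\lambda\le1/(\delta\lambda)$. By the triangle inequality in $L^2$, it suffices to prove $\operatorname{Var}Z_k\le C\lambda d$. This is immediate for $k=\lambda$.

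For $k<\lambda$, let $U=F(Y_{(k+1)})$, which has the $\operatorname{Beta}(k+1,\lambda-k)$ law. Given $U$, the best $k$ samples, in random order, are independent Gaussians conditioned on $F(Y)<U$. Hence
$$\mathbb E\operatorname{Var}(Z_k\mid U)\le\mathbb E\sum_{j\le k}\|\Psi(z_{(j)})\|^2\le\lambda d .$$

Let $\Theta(q)=\mathbb E[\Psi(z)\mathbf 1_{F(Y)\le q}]$. Then $\mathbb E[Z_k\mid U]=(k/U)\Theta(U)$. Cauchy–Schwarz gives $\|\Theta(q)-\Theta(q')\|^2\le|q-q'|$, and $\Theta(0)=0$. Therefore
$$\mathbb E\Big\|\frac kU\Theta(U)-\lambda\Theta(\mathbb EU)\Big\|^2\le2\,\mathbb E\frac{(k-\lambda U)^2}U+2\lambda^2\,\mathbb E|U-\mathbb EU|\le2\lambda+\lambda^{3/2}.$$
Here we used $\mathbb E[1/U]=\lambda/k$, $\mathbb EU=(k+1)/(\lambda+1)$ and $\operatorname{Var}U\le1/(4\lambda)$. Since $\sqrt\lambda\le d$, the law of total variance completes the proof. ∎

### A.9 Proof of Theorem 9

Condition on a state with $\rho\le R$. Define
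$$\hat a=\sum_kw_kz_{(k)},\qquad\hat M=\sum_kw_k(z_{(k)}z_{(k)}^\top-I),\qquad\hat G=I+\eta\hat M,\qquad\hat r=\hat a+\hat Mv .$$
By (1), $\mathbb E\hat a=a$ and $\mathbb E\hat M=M$. Proposition 1 then gives $\mathbb E\hat r_i=v_ib_i$.

For a unit vector $y$, we have $\mathbb E\langle z+(zz^\top-I)v,y\rangle^2\le1+2\rho^2$. Lemma 8 yields
$$\operatorname{Var}\hat a\le Cd/\lambda,\qquad\operatorname{Var}\hat r\le C(1+R^2)d/\lambda .$$

Since $\eta\le1/2$, we have $\hat G\succeq I/2$. Also $v-\eta\hat a=\hat Gv-\eta\hat r$. Therefore
$$\rho_+^2\le v^\top\hat Gv-2\eta\langle v,\hat r\rangle+2\eta^2\|\hat r\|^2 .$$
Take expectations and bound the sum over $i$ as after (9). Since $R\ge c_0$,
$$\mathbb E\rho_+^2\le\rho^2-\eta\beta-\eta\sum_iv_i^2b_i(1-2\eta b_i)+2\eta^2\operatorname{Var}\hat r\le\rho^2+C\eta^2R^2d/\lambda.\tag{13}$$

Sampling adds at most $\eta^2h_{\max}\operatorname{Var}\hat a$ to the expected loss in (10). As $\eta d/\lambda$ is at most a small constant,
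$$\mathbb EJ_+\le J-c\eta\sigma+C\eta^2\sigma d/\lambda\le(1-c\eta/S)J.\tag{14}$$

Let $t_*$ be the first time with $\rho_t>R$. Choose the constant in $T$ large enough that (14) gives
$$\mathbb E[J_T\mathbf 1_{t_*>T}]\le\varepsilon J_0/20 .$$
Then choose the constant in the bound on $\eta$ small enough that (13) gives
$$\mathbb E\rho^2_{T\wedge t_*}\le R^2/100+CT\eta^2R^2d/\lambda\le R^2/20 .$$
By Markov's inequality, each of the events $\{t_*\le T\}$ and $\{t_*>T,\ J_T>\varepsilon J_0\}$ has probability at most $1/20$. ∎

## Appendix B: Background

**Fact B.1 (Prékopa [Pre73]).** *Marginals of log-concave functions are log-concave. In particular, a convex function of a Gaussian vector has a log-concave distribution function.*

**Fact B.2 (Carbery–Wright [CW01]).** *There is an absolute constant $K_0$ with the following property. If $Z$ has a log-concave density on $\mathbb R^d$ and $Q$ is a nonzero polynomial of degree at most two, then for all $x>0$,*
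$$\mathbb P(|Q(Z)|\le x)\le K_0\big(x/\|Q(Z)\|_{L^2}\big)^{1/2}.$$
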